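# Zig-zag formulations for piecewise linear functions: Nearly sharp branching and a matching lower bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** The general integer zig-zag formulation of Huchette and Vielma models a univariate piecewise linear function with $d$ segments. It is ideal, has logarithmic size, and branches incrementally, but it is not hereditarily sharp. We determine how much of this last property can be recovered by embedding formulations with incremental branching. We consider concave functions with equally spaced breakpoints and comparable slope changes. At each node we tighten the bounds on the integer variables, and compare the volume of the relaxation with that of the convex hull of the remaining segments. For the zig-zag formulation the worst ratio is $\Omega(d^2)$ when $d$ is a power of two. We give a formulation of exactly the same size whose ratio is bounded by a constant. For $d^{-1/2}\le\varepsilon\le1$, we show that the least number of general inequalities giving ratio $1+\varepsilon$ is $\Theta(\log d+\varepsilon^{-1}\log(\varepsilon^{-1}\log d))$. The best ratio at logarithmic size is therefore $1+\Theta(\log\log d/\log d)$.

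## 1. Introduction

Consider a univariate piecewise linear function with $d$ segments, modeled inside a mixed-integer programming (MIP) problem. Two properties describe how well a formulation behaves under branching. Branching is *incremental* if every branch keeps the segments on one side of a breakpoint. The formulation is *hereditarily sharp* if the linear programming (LP) relaxation at every node projects onto the convex hull of the remaining segments (Jeroslow and Lowe 1984). The classical incremental formulation has both properties, but it needs $d-1$ binary variables. The logarithmic formulations of Vielma and Nemhauser (2011) and Vielma (2018) need only $\lceil\log_2 d\rceil$, but their branching can be very unbalanced (Yıldız and Vielma 2013).

Huchette and Vielma (2023) obtained incremental branching at logarithmic size with their general integer zig-zag formulation, `ZZI`. They point out that it gives up hereditary sharpness, and they measure the loss by computing volumes for concave functions with 4 and 8 segments. We ask how large this loss is in general, and how much of it is unavoidable.

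We are not aware of later work that quantifies the loss. Huchette and Vielma (2017) use only two control variables, but need a branching scheme that goes beyond variable branching. Beach et al. (2022) give a hereditarily sharp logarithmic formulation for an interpolant of $x^2$; it follows a Gray code, so it does not branch incrementally. Lyu et al. (2023) extend logarithmic formulations to piecewise linear relaxations.

We work in the class from which `ZZI` is drawn: embedding formulations with incremental branching. The functions are concave, with equally spaced breakpoints and slope changes within a constant factor of each other. Our measure is the worst *volume ratio* between the relaxation at a node and the convex hull of its segments, after the bounds on the integer variables have been tightened. Our contributions are as follows.

1. **At the size of `ZZI`: From a quadratic ratio to a constant.** In Section 2 we show that `ZZI` has ratio $\Omega(d^2)$ when $d$ is a power of two. In Section 3.2 we change its coefficients, keeping $\lceil\log_2d\rceil$ integer variables and $2\lceil\log_2d\rceil$ general inequalities, and obtain ratio $O(1)$.

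2. **With few additional variables: Ratio $1+\varepsilon$.** In Section 3.3 we show that $O(\varepsilon^{-1}\log(\varepsilon^{-1}\log d))$ more variables and inequalities suffice. For fixed $\varepsilon$, this is an additive $O(\log\log d)$.

3. **A matching lower bound.** In Section 4 we prove that the resulting size is optimal up to a constant factor for $d^{-1/2}\le\varepsilon\le1$. The bound covers every encoding in the class, however large its entries.

Section 5 examines the tightening step. Without it, a bounded ratio requires $\Omega(d/\log d)$ integer variables. For the formulations above, tightening is a table look-up. We also give a simpler formulation of size $O(\varepsilon^{-1}\log d)$ for which ordinary bound propagation performs it. Our constants are large and have not been optimized, and we make no claims about solve times.

## 2. Piecewise linear functions and monotone encodings

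Let $d\ge4$, and let $f:[0,d]\to\mathbb R$ be continuous and affine on each interval $[i-1,i]$. The segment $S^i$ is the graph of $f$ over that interval. We assume that, for a constant $\kappa$,
$$1\le 2f(v)-f(v-1)-f(v+1)\le\kappa\qquad(v=1,\dots,d-1).\tag{1}$$
The two functions used for the volume computations of Huchette and Vielma (2023) have $\kappa=1$. Implied constants may depend on $\kappa$.

We write $\log$ for $\log_2$ and set $N=\lceil\log d\rceil$. For a positive integer $v$, let $\nu(v)$ be the exponent of 2 in $v$. A *dyadic interval* has the form $[k2^j,(k+1)2^j]$.

### 2.1. Embedding formulations

An *encoding* is a matrix $H\in\mathbb Z^{d\times r}$ with distinct rows $H_1,\dots,H_d$ that are *in convex position* and *hole-free*. That is, every row is an extreme point of the convex hull of the rows, and this hull contains no other integer point. The *embedding formulation* requires $y\in\mathbb Z^r$ and
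$$(\lambda,y)\in Q(H)=\operatorname{Conv}\{(\mathbf e^{i-1},H_i),\,(\mathbf e^{i},H_i): i=1,\dots,d\}.$$
It represents the point $(x,z)=\sum_{v=0}^d\lambda_v(v,f(v))$, and it is ideal. We call $s_v=H_{v+1}-H_v$ the *step* at breakpoint $v\in\{1,\dots,d-1\}$. By convention, $H_0=H_1$ and $H_{d+1}=H_d$.

**Proposition 1 (Vielma 2018; Huchette and Vielma 2023, Proposition 2).** *Within the linear span of the steps, choose one normal $a$ for each hyperplane that is spanned by steps. Then $Q(H)$ consists of all $(\lambda,y)$ with $\lambda$ in the unit simplex, $y\in\operatorname{aff}(H)$, and, for each chosen $a$,*
$$\sum_{v=0}^d\min\{a\cdot H_v,a\cdot H_{v+1}\}\lambda_v\le a\cdot y\le\sum_{v=0}^d\max\{a\cdot H_v,a\cdot H_{v+1}\}\lambda_v.$$

The *size* of $H$ is the number of these general inequalities. No description in the same variables has fewer, because the slice of $Q(H)$ at a positive $\lambda$ is a zonotope with that many facets.

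Branching is incremental exactly when each column of $H$ is a monotone sequence. After changing signs we may assume $H_1\le\dots\le H_d$. We call such an encoding *monotone*.

### 2.2. Branching behavior and the volume ratio

Suppose that $H$ is monotone and that branching has imposed some bounds on $y$. The rows that satisfy them, if there are any, are $H_{\alpha+1},\dots,H_\beta$ for some $0\le\alpha<\beta\le d$. The tightest bounds that keep these rows are $H_{\alpha+1}\le y\le H_\beta$. Every pair $(\alpha,\beta)$ arises after at most two branchings.

**Definition 1.** The *node* $[\alpha,\beta]$ has length $L=\beta-\alpha$. A probability vector $\mu\in\mathbb R^d$ is *feasible* at this node if
$$H_{\alpha+1}\le\sum_i\mu_iH_i\le H_\beta.\tag{2}$$
The LP relaxation with these bounds projects onto
$$F(\alpha,\beta)=\Big\{\sum_i\mu_iP_i:\ \mu\text{ feasible},\ P_i\in S^i\Big\}.$$
This set contains $K(\alpha,\beta)=\operatorname{Conv}(S^{\alpha+1}\cup\dots\cup S^\beta)$. The *volume ratio* of $H$ is
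$$\rho(H)=\max_{\beta-\alpha\ge2}\frac{\operatorname{Vol}F(\alpha,\beta)}{\operatorname{Vol}K(\alpha,\beta)}.$$

Nodes of length one are omitted because convex position gives $F=K$ there.

Let $g$ be the affine function that agrees with $f$ at $\alpha$ and $\beta$. By (1), the sequence $f(v)+v^2/2$ is concave and the sequence $f(v)+\kappa v^2/2$ is convex. Hence every breakpoint $v\notin\{\alpha,\beta\}$ satisfies
$$1\le\frac{2(f(v)-g(v))}{(v-\alpha)(\beta-v)}\le\kappa.\tag{3}$$
Summing over $\alpha<v<\beta$ gives, for $L\ge2$,
$$\frac{L^3}{16}\le\frac{L^3-L}{12}\le\operatorname{Vol}K(\alpha,\beta)\le\kappa\,\frac{L^3-L}{12}.\tag{4}$$

When $d=2^r$, the rows of the `ZZI` encoding are a linear image of $\{0,1\}^r$. This alone forces a large ratio.

**Proposition 2.** *If $d=2^r$ and the rows of a monotone encoding $H$ are an affine image of $\{0,1\}^r$, then $\rho(H)\ge d^2/(4\kappa)$.*

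*Proof.* The set of rows is centrally symmetric. The reflection in its center reverses the componentwise order, so $H_1+H_d=H_{d/2}+H_{d/2+1}$. Thus $\mu_1=\mu_d=1/2$ is feasible at the node $[d/2-1,d/2+1]$, and $F$ contains the midpoint of the two ends of the graph.

By (3) for the interval $[0,d]$, this point lies at least $d^2/8$ below $(d/2,f(d/2))$. Since $F$ has width at least 2, its volume is at least $d^2/8$. By (4), $\operatorname{Vol}K\le\kappa/2$. ∎

## 3. New zig-zag formulations

### 3.1. Formulations from colorings

Color the positive integers, and let $J_1,\dots,J_r$ be the color classes that meet $\{1,\dots,d-1\}$. Define $H_{i,k}=|J_k\cap(0,i)|$. Coloring $v$ by $\nu(v)$ gives `ZZI`.

We call a coloring *separating* if every $v$ is the only point of its color in $(v-2^{\nu(v)},v+2^{\nu(v)})$. Such colorings are conflict-free for intervals in the sense of Even et al. (2003).

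**Lemma 1.** *A separating coloring gives a monotone encoding of size $2r$. Its general inequalities are*
$$\sum_{v=0}^dH_{v,k}\lambda_v\le y_k\le\sum_{v=0}^dH_{v+1,k}\lambda_v\qquad(k=1,\dots,r).\tag{5}$$

*Proof.* Take a convex combination of rows whose first and last positive weights have indices $i<i'$. Choose $v\in\{i,\dots,i'-1\}$ with $\nu(v)$ largest. Its color $k$ occurs only once in this range, so $H_{i',k}=H_{i,k}+1$. The $k$-th coordinate of the combination is therefore fractional. This proves both convex position and the hole-free property. The steps are the unit vectors, so Proposition 1 gives (5). ∎

Splitting color classes preserves the separating property, and it can only shrink the set of feasible $\mu$ at a node.

We analyze a feasible $\mu$ through its tails $t_v=\sum_{i>v}\mu_i$, for $v\in\mathbb Z$. These are nonincreasing, and $\sum_i\mu_iH_{i,k}=\sum_{v\in J_k}t_v$. The $t_v$ are the relaxed binary variables of the incremental formulation, so (5) aggregates those variables by color. Bader et al. (2018) study aggregated integrality constraints in general.

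We say that $\mu$ is *confined* to an interval $[\alpha',\beta']\supseteq[\alpha,\beta]$ if $t_{\alpha'}=1$ and $t_{\beta'}=0$.

**Lemma 2.** *Let $\mu$ be feasible at $[\alpha,\beta]$ and confined to $[\alpha',\beta']$. Let $J\subseteq\mathbb Z$ meet $\{1,\dots,d-1\}$ in a union of color classes. Then*
$$\sum_{v\in J,\ v\ge\beta}t_v\le|J\cap(\alpha',\beta)|,\qquad\sum_{v\in J,\ v\le\alpha}(1-t_v)\le|J\cap(\alpha,\beta')|.\tag{6}$$
*In particular, $t_v=0$ if $v\ge\beta$ and the color of $v$ is absent from $(\alpha',\beta)$. Likewise, $t_v=1$ if $v\le\alpha$ and its color is absent from $(\alpha,\beta')$.*

*Proof.* Adding the upper bounds in (2) over the colors in $J$ gives
$$\sum_{v\in J,\,v\ge\beta}t_v\le\sum_{v\in J,\,v<\beta}(1-t_v).$$
Points outside $\{1,\dots,d-1\}$ contribute zero to these sums. The terms on the right are at most one, and they vanish for $v\le\alpha'$. The lower bounds in (2) give the second inequality in the same way. ∎

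The *drift* of $\mu$ is
$$\sum_{v\ge\beta}t_v+\sum_{v\le\alpha}(1-t_v)=\sum_{i>\beta}(i-\beta)\mu_i+\sum_{i\le\alpha}(\alpha+1-i)\mu_i.$$
Confinement and drift do not depend on $f$. Together they control the volume.

**Lemma 3.** *Take a node of length $L\ge2$. Suppose that every feasible $\mu$ is confined to an interval of length at most $\sigma L$ and has drift at most $\delta L$. Then*
$$\operatorname{Vol}F/\operatorname{Vol}K\le1+64\kappa\sigma\delta(1+\delta).$$

*Proof.* Subtracting $g$ from $f$ preserves volumes, so assume $f(\alpha)=f(\beta)=0$. The slope of $f$ changes sign within the node. By (1), its absolute value is at most $\kappa\sigma L$ on the confining interval.

Given a point $\sum_i\mu_iP_i$ of $F$, move every $P_i$ outside the node to the nearer of $(\alpha,0)$ and $(\beta,0)$. The result lies in $K$. It differs from the original point by at most $\delta L$ horizontally and $\kappa\sigma\delta L^2$ vertically.

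The set $K$ has width $L$ and height at most $\kappa L^2/8$. Its Minkowski sum with the rectangle of these displacements therefore has additional volume at most
$$\tfrac14\kappa\delta L^3+2\kappa\sigma\delta L^3+4\kappa\sigma\delta^2L^3\le4\kappa\sigma\delta(1+\delta)L^3.$$
Now apply (4). ∎

### 3.2. The twisted zig-zag formulation

In `ZZI`, the two halves of a dyadic interval carry the same sequence of colors. Weight far to the left of a node can then offset weight far to the right. We prevent this by permuting the colors in groups of three. Take the words
$$\begin{aligned}
W_0&=\mathtt{abacaba},&W_1&=\mathtt{babcbab},&W_2&=\mathtt{acabaca},&W_3&=\mathtt{abacaba},\\
W_4&=\mathtt{cbcacbc},&W_5&=\mathtt{bcbabcb},&W_6&=\mathtt{cacbcac},&W_7&=\mathtt{cbcacbc}.
\end{aligned}$$
For an integer $u\equiv8q+s\pmod{64}$ with $0\le q\le7$ and $1\le s\le7$, let $\omega(u)$ be the $s$-th letter of $W_q$.

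**Definition 2.** Write $v=8^\ell u$ with $8\nmid u$. The *twisted coloring* gives $v$ the color $(\ell,\omega(u))$. We call $\ell$ the *level* of this color.

Within each word, the letter in position $s$ determines $\nu(s)$, so the coloring is separating. New colors appear exactly at the powers of two, so $r=N$.

**Example 1.** For $d=16$, the colors of breakpoints $1,\dots,15$ are `1213121 4 1213121` in `ZZI` and `1213121 4 2123212` in the twisted coloring. In both cases the node $[7,9]$ fixes $y_1=4$ and $y_2=2$. In `ZZI`, equal weights on segments 1 and 16 are feasible. In the twisted encoding every row satisfies $y_1-y_2\le2$, with equality only for segments 6, 8, 9 and 11. No other segment can carry weight.

The next lemma provides such an inequality at every junction between words. It is a finite computation, given in full in Appendix A. For an integer $q$, let $n_q=8$ if $q$ is odd, $n_q=16$ if $q\equiv2\pmod4$, and $n_q=48$ if $4\mid q$.

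**Lemma 4.** *For each $q$ there are weights $\phi(\mathtt a),\phi(\mathtt b),\phi(\mathtt c)$ such that the sums*
$$A^-_s=\sum_{8q-s\le u<8q}\phi(\omega(u)),\qquad A^+_s=-\sum_{8q<u\le8q+s}\phi(\omega(u)),$$
*in which multiples of 8 are omitted, are nonnegative for $0\le s<n_q$ and positive for $6\le s<n_q$.*

**Theorem 1.** *The twisted coloring gives a monotone encoding with $\lceil\log d\rceil$ columns and size $2\lceil\log d\rceil$. At every node of length $L$, all feasible $\mu$ are confined to a common interval of length less than $96L$. In particular, $\rho(H)=O(1)$.*

*Proof.* The size follows from Lemma 1. Fix a node and a feasible $\mu$.

*Dyadic intervals.* We first show that $\mu$ is confined to every dyadic interval that contains the node. It is confined to $[0,2^j]$ for all large $j$. Suppose that it is confined to a dyadic interval and that the node lies in one half. The color of the midpoint occurs nowhere else in the interior, so Lemma 2 confines $\mu$ to that half.

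*A reduction step.* Let $p=8^\ell$ and $\gamma=8qp>0$, and suppose $[\alpha,\beta]\subseteq[\gamma-p,\gamma+p]$. We claim that confinement to $[\gamma-n_qp,\gamma+n_qp]$ implies confinement to $[\gamma-6p,\gamma+6p]$.

No color of level $\ell$ occurs in $(\gamma-p,\gamma+p)$, so (2) fixes the variables of this level. For each of its three classes $J$, this means
$$\sum_{v\in J,\ v<\gamma}(1-t_v)-\sum_{v\in J,\ v>\gamma}t_v=0.$$
Combine these three equations with the weights of Lemma 4, and expand in $\mu$. A segment in $[\gamma-(s+1)p,\gamma-sp]$ receives the coefficient $A_s^-$. A segment in $[\gamma+sp,\gamma+(s+1)p]$ receives $A_s^+$. Only segments with $s<n_q$ carry weight, so all terms are nonnegative. They sum to zero, so no segment with $s\ge6$ carries weight.

*Iteration.* Let $p_0$ be the least power of 8 with $p_0\ge L$, and let $\gamma$ be the least multiple of $p_0$ above $\alpha$. The node lies in $[\gamma-p_0,\gamma+p_0]$. With $j=\nu(\gamma)$, the vector $\mu$ is therefore confined to the dyadic interval $[\gamma-2^j,\gamma+2^j]$.

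If $2^j\le4p_0$, this interval lies in $[\gamma-6p_0,\gamma+6p_0]$. Otherwise take $p=8^{\lfloor j/3\rfloor-1}\ge p_0$ and $q=\gamma/(8p)$. Then $2^j$ equals $8p$, $16p$ or $32p$ according as $\nu(q)$ is 0, 1 or 2. The reduction step applies and gives radius $6p=48(p/8)$. At every lower level $q$ is divisible by 8, so the step can be repeated down to $p_0$.

In both cases $\mu$ is confined to $[\gamma-6p_0,\gamma+6p_0]$, and $12p_0<96L$. Thus $F$ lies in the convex hull of fewer than $96L$ consecutive segments, and (4) bounds the ratio. ∎

### 3.3. Nearly sharp formulations

We now split colors in order to make the drift small. By (6), a color limits the weight to the right of a node if it occurs much more often just beyond $\beta$ than in $(\alpha',\beta)$. We use two devices. In a *ramp*, the density of a color doubles repeatedly, so that one color serves many positions of $\beta$. In a *cascade*, we multiply several ramps, so that one color also serves many node lengths. Product densities of this kind, and the one-third shift used below, are standard tools in harmonic analysis.

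Fix $B=2^b\ge512$, and let $m$ be the least integer with $2^{m-1}\ge12B(b+\log N)$.

A *$j$-piece* is a set of $2^j$ consecutive integers that starts at a multiple of $2^j$. A *$j$-block* is a $(j+b)$-piece. The digit $D_j(v)=\lfloor v/2^j\rfloor\bmod B$ numbers the $B$ pieces within each $j$-block. A *pattern* prescribes a number of points for every $j$-piece, for one value of $j$. We use the following patterns.

- **Ramps.** Take $2m\le j<2B$, put $h=\lfloor j/2\rfloor$, and take $c\in\{0,h,2h,\dots\}$ with $c<B$. Prescribe $2^{u-c}$ points for each $j$-piece whose digit $u$ lies in $[c,c+h)$, and none for the other pieces.

- **Cascades.** For each power of two $T$ with $2B\le T\le N$, partition $\{j\ge2m:T\le j<2T\}$ into groups. Each group has at most $T/(2B)$ members, and any two of its members differ by at least $b$. For each group $G$, prescribe $\prod_{j\in G}2^{D_j(v)}$ points for the $(\min G)$-piece containing $v$.

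There are at most $4B\sum_{h=2}^{B}1/h\le3Bb$ ramps. For each $T$, splitting the indices by residue modulo $b$ and then into runs gives at most $2B+b\le3B$ groups. Hence there are at most $3B\log N$ cascades. No pattern prescribes more than $2^{j/2}$ points for one of its $j$-pieces.

Let $\xi=(4^{N+b}-1)/3$. We use each pattern in four versions: itself, its translate by $\xi$, and the reflections of these two under $v\mapsto-v$. Assign to each version its own odd residue class modulo $2^m$; the choice of $m$ provides enough classes. Since $j\ge2m$, a $j$-piece contains $2^{j-m}\ge2^{j/2}$ members of each class. We can therefore realize each version by a subset of its class, and these subsets are disjoint.

**Definition 3.** The *refined coloring* is obtained from the twisted coloring in two stages.

1. Recolor every $v$ with $\nu(v)=j<2m$ by the pair $(j,\ v\bmod2^{j+1}B)$.
2. Give each of the subsets just chosen a new color.

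Both stages only split classes. Indeed, the twisted color of $v$ is determined by $j=\nu(v)$ and $v\bmod 2^{j+6}$, and $2B$ divides $2^m$. The number of colors on $\{1,\dots,d-1\}$ is at most
$$N+2mB+12B(b+\log N)=N+O(B\log(BN)).\tag{7}$$

**Lemma 5.** *For the refined coloring, every feasible $\mu$ at a node of length $L$ has drift at most $4608L/B$.*

*Proof.* By Theorem 1, $\mu$ is confined to an interval $[\alpha',\beta']$ of length less than $96L$. Let $p=2^j$, where $j\ge0$ is least with $Bp\ge384L$. Then $j\le N$.

We show that $\sum_{v\ge\beta}t_v$ is zero if $j=0$, and at most $3p$ otherwise. The same bounds hold on the left, by the second inequality in (6) and the reflected patterns. This suffices, because $p<768L/B$ when $j\ge1$.

*Case $j=0$.* Points of the same color are at least $B$ apart. Hence the color of $\beta$ is absent from $(\alpha',\beta)$, and $t_\beta=0$.

*Case $1\le j<2m$.* Some $v\in[\beta,\beta+2p)$ has $\nu(v)=j$. Any earlier point of its color is at most $v-2Bp<\alpha'$. Hence $t_v=0$, and the sum is at most $2p$.

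*Case $j\ge2m$.* We may assume $\beta<\beta'$. Since $3\xi\equiv-1\pmod{Bp}$, the distance from $\xi$ to any multiple of $Bp$ is at least $(Bp-1)/3\ge96L$. The integers in $(\alpha',\beta')$ therefore lie in a single $j$-block, or in a single translate of a $j$-block by $\xi$. We use the corresponding versions of the patterns.

Let $I_0,\dots,I_{B-1}$ be the pieces of this block, with $\beta\in I_u$. Let $\tau_w$ be the value of $t$ at the last point of $I_w$. We claim that
$$\sum_{w>u}\tau_w\le1.\tag{8}$$

Suppose first that $j\ge2B$, and take the cascade whose group contains $j$. Its digits with larger index are constant on the block. Its digits with smaller index have periods that divide $p$. It therefore has $\Lambda2^w$ points in $I_w$, for some $\Lambda>0$ independent of $w$. By (6),
$$\sum_{w>u}\Lambda2^w\tau_w\le\sum_{w\le u}\Lambda2^w<\Lambda2^{u+1},$$
which gives (8).

Suppose next that $j<2B$, and take the ramp with $c\le u<c+h$. The same computation shows that the terms of (8) with $w<c+h$ sum to at most one. If $c+h<B$, the next ramp has a point in $I_{c+h}$ and none in $(\alpha',\beta)$. Then (6) gives $\tau_w=0$ for all $w\ge c+h$, and (8) follows.

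To finish, the pieces $I_u$ and $I_{u+1}$ contribute at most $2p$ to $\sum_{v\ge\beta}t_v$. For $w>u$, the piece $I_{w+1}$ contributes at most $p\tau_w$. Beyond the block, $t$ vanishes. By (8), the total is at most $3p$. ∎

**Theorem 2.** *For $0<\varepsilon\le1$, there is a monotone encoding with*
$$r\le\lceil\log d\rceil+O\big(\varepsilon^{-1}\log(\varepsilon^{-1}\log d)\big)$$
*columns and size $2r$ such that $\rho(H)\le1+\varepsilon$ for every $f$ satisfying (1).*

*Proof.* Take the refined coloring. By Theorem 1 and Lemma 5, Lemma 3 applies with $\sigma=96$ and $\delta=4608/B$. It gives $\rho(H)\le1+O(1/B)$. Choose $B=O(1/\varepsilon)$ large enough, and apply Lemma 1 and (7). ∎

## 4. A lower bound for all monotone encodings

Now let $H$ be any monotone encoding. Color each breakpoint $v\in\{1,\dots,d-1\}$ by its step $s_v$, and let $n$ be the number of colors. Write $c_k(\alpha,\beta)$ for the number of points of color $k$ in the open interval $(\alpha,\beta)$.

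We use a theorem of Motzkin (1951); see also Greene (1970). It states that a finite set of nonzero, pairwise nonparallel real vectors spans at least as many hyperplanes of its linear span as it has members.

**Lemma 6.** *The size of $H$ is at least $2n$, and $n\ge\log d$.*

*Proof.* No integer point lies strictly between two rows, since it would be a row that is not extreme. Hence every step is a primitive integer vector. Distinct nonnegative primitive vectors are not parallel, so Motzkin's theorem gives the first claim.

If $2^n<d$, there are two indices $i\ne i'$ for which $c_k(0,i)$ and $c_k(0,i')$ have the same parity for every $k$. The midpoint of $H_i$ and $H_{i'}$ is then integral, a contradiction. ∎

The next lemma shows that a small ratio forces some color to grow quickly just beyond each node.

**Lemma 7.** *Let $0\le\alpha<\beta<\beta'\le d$ with $L=\beta-\alpha\ge2$, and let $0<\theta\le1$. If $\theta c_k(\alpha,\beta')\le c_k(\alpha,\beta)$ for every $k$, then*
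$$\rho(H)\ge1+\frac{3\theta(\beta'-\beta)}{\kappa L}.$$

*Proof.* The steps are nonnegative, so the hypothesis gives
$$0\le\theta(H_{\beta'}-H_{\alpha+1})\le H_\beta-H_{\alpha+1}.$$
Thus $F(\alpha,\beta)$ contains $P=(1-\theta)(\alpha,f(\alpha))+\theta(\beta',f(\beta'))$. By (3), $P$ lies at least $\theta L(\beta'-\beta)/2$ below the graph of $g$, while $K(\alpha,\beta)$ lies above that graph. The triangle formed by $P$ and the two ends of the node adds volume at least $\theta L^2(\beta'-\beta)/4$. Now apply (4). ∎

A single color can supply this growth many times, as the cascades show. We limit the total with a potential function on dyadic intervals, in the spirit of martingale upcrossing arguments.

**Theorem 3.** *Let $f$ satisfy (1), and let $d^{-1/2}\le\varepsilon\le1$. Every monotone encoding with $\rho(H)\le1+\varepsilon$ has size*
$$\Omega\big(\log d+\varepsilon^{-1}\log(\varepsilon^{-1}\log d)\big).$$

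*Proof.* If $\varepsilon>1/(22\kappa)$, Lemma 6 suffices. Otherwise let $B=2^b\ge2$ be the largest power of two not exceeding $1/(11\kappa\varepsilon)$. Note that $B^2\le d$.

*Spacing.* Suppose that $u<v$ have the same color. Apply Lemma 7 with $(\alpha,\beta,\beta')=(u-1,v,v+1)$ and $\theta=1/2$. This gives $v-u+1\ge3/(2\kappa\varepsilon)>16B$. In particular, any $B$ consecutive breakpoints have distinct colors.

*Jumps.* Take a dyadic interval $[\alpha,\alpha+2^{j+1}]\subseteq[0,d]$ with $j\ge b$. Subdivide its right half at the points
$$\beta_i=\alpha+2^j+i2^j/B\qquad(i=0,\dots,B).$$
Say that color $k$ *jumps* at $i<B$ if $c_k(\alpha,\beta_{i+1})>16c_k(\alpha,\beta_i)$. Some color jumps at every $i$. Otherwise Lemma 7 with $\theta=1/16$ would give $\rho(H)\ge1+3/(32\kappa B)>1+\varepsilon$.

*Short intervals.* Take $\alpha=0$ and $b\le j<2b$. Each set $[\beta_i,\beta_{i+1})$ has fewer than $B$ breakpoints, so each count rises by at most one across it. A jump must then be the first occurrence of a color. These $Bb$ sets are disjoint, so
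$$n\ge Bb.\tag{9}$$

*All intervals.* Define $\psi(0)=0$ and $\psi(x)=4+\log x$ for $x\ge1$. A jump raises $\psi$ of the count by at least 4.

Fix a color and a dyadic interval of length $2^{j+1}$ as above. Let $x$ be the count of the color in the interior of the interval, and let $x',x''$ be its counts in the interiors of the left and right halves. Let $e$ be its number of jumps, and put $\bar\psi=(\psi(x')+\psi(x''))/2$. We claim that
$$\frac{\psi(x)}{j+5}-\frac{\bar\psi}{j+4}\ge\frac{e}{j+5}.\tag{10}$$

This is trivial if $x=0$. For $x\ge1$ it suffices to prove $\psi(x)\ge\bar\psi+1+e$, because $\bar\psi\le j+4$. There are three cases.

- If $e\ge1$, then $\psi(x)\ge\psi(x')+4e$ and $\psi(x)\ge\psi(x'')$. Hence $\psi(x)\ge\bar\psi+2e$.
- If $e=0$ and $x',x''\ge1$, then $x\ge2\sqrt{x'x''}$. Hence $\psi(x)\ge\bar\psi+1$.
- If $e=0$ and $x'x''=0$, then $\bar\psi\le\psi(x)/2\le\psi(x)-2$.

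Let $M=\lfloor\log d\rfloor$. Let $\Phi_j$ be the average of $\sum_k\psi(c_k(\alpha,\alpha+2^j))/(j+4)$ over the dyadic intervals of length $2^j$ in $[0,2^M]$. Then $0\le\Phi_j\le n$. Summing (10) over colors and averaging over intervals gives $\Phi_{j+1}-\Phi_j\ge B/(j+5)$ for $b\le j<M$. Therefore
$$n\ge B\sum_{j=b}^{M-1}\frac1{j+5}\ge B\ln\frac{M+5}{b+5}.\tag{11}$$

Since $\ln(b+5)\le2b$, inequalities (9) and (11) give $4n\ge B(b+\ln(M+5))$. As $B>1/(22\kappa\varepsilon)$, Lemma 6 completes the proof. ∎

Theorems 2 and 3 together determine the trade-off.

**Corollary 1.** *Let $f$ satisfy (1).*

1. *For $d^{-1/2}\le\varepsilon\le1$, the least size of a monotone encoding with $\rho(H)\le1+\varepsilon$ is $\Theta(\log d+\varepsilon^{-1}\log(\varepsilon^{-1}\log d))$.*
2. *For each fixed $C>2$, the least value of $\rho(H)$ among monotone encodings of size at most $C\log d$ is $1+\Theta(\log\log d/\log d)$ as $d\to\infty$.*

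*Proof.* The first part is immediate. For the second, put $\varepsilon=A\log\log d/\log d$ with $A$ constant. For large $d$, the quantity $\varepsilon^{-1}\log(\varepsilon^{-1}\log d)$ lies between $A^{-1}\log d$ and $2A^{-1}\log d$. Take $A$ large in Theorem 2 and small in Theorem 3. ∎

## 5. The role of bound tightening

Definition 1 grants the tightest valid bounds on $y$, so Theorem 3 also applies to any weaker form of tightening. On the other hand, a logarithmic encoding cannot have a bounded ratio without some tightening.

**Proposition 3.** *Let $H$ be a monotone encoding with $r$ columns. Suppose that, whenever two bounds on a single variable leave at least two segments, the relaxation with only these bounds has at most $R$ times the volume of the convex hull of those segments. Then $r=\Omega(d/(\sqrt R\log d))$.*

*Proof.* Let $\alpha<\gamma<\beta$ be three consecutive breakpoints at which column $k$ changes. The bounds $H_{\alpha+1,k}\le y_k\le H_{\beta,k}$ leave exactly the segments of $[\alpha,\beta]$.

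Some convex combination of $H_1$ and $H_d$ satisfies both bounds. By (3), the corresponding combination of the two ends of the graph lies at least $e^2/2$ below the graph of $g$, where $e=\min\{\alpha,d-\beta\}$. The triangle argument of Lemma 7 gives $R\ge3e^2/(\kappa L^2)$.

Within each half of $[0,d]$, the distance from the nearer end therefore grows by a factor of at least $1+\sqrt{3/(\kappa R)}$ with every two changes of column $k$. So each column changes $O(\sqrt R\log d)$ times. Some column changes at each of the $d-1$ interior breakpoints. ∎

For the encodings of Section 3, tightening means locating $\alpha$ and $\beta$ and reading two rows of $H$. With more variables, it can be left to ordinary propagation, which derives a bound from one inequality and rounds it.

**Proposition 4.** *Take an integer $B\ge2$, and color each $v$ with $\nu(v)=j$ by $(j,\ v\bmod2^{j+1}B)$. The resulting encoding has $r\le B\lceil\log d\rceil$ columns, size $2r$, and $\rho(H)\le1+O(1/B)$. After adding one integer variable, its defining equation, and $2r$ valid two-variable inequalities, two rounds of propagation produce the bounds (2).*

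*Proof.* The coloring splits the classes of `ZZI`, so it is separating.

Suppose that a feasible $\mu$ is confined to $[\alpha-2p+1,\beta+2p-1]$, where $p$ is a power of two with $(2B-3)p\ge L$. There is a multiple of $p$ in $[\beta,\beta+p-1]$. Points of its color are at least $2Bp\ge L+3p$ apart, so Lemma 2 shows that $t$ vanishes there. The symmetric argument applies on the left, so $\mu$ is confined to $[\alpha-p+1,\beta+p-1]$.

Starting from a large $p$, we reach the least power of two with $(2B-3)p\ge L$. For this value, $p-1<2L/(2B-3)$. Lemma 3 now applies with $\sigma=5$ and $\delta=2/(2B-3)$.

For propagation, add the integer variable $w=\sum_ky_k\in[0,d-1]$, which equals $i-1$ on segment $i$. Each color class is a residue class $a_k$ modulo some $M_k$, with $0<a_k<M_k$. Every row thus satisfies $y_k=\lfloor(w-a_k)/M_k\rfloor+1$. For integers, this is equivalent to
$$a_k-M_k\le w-M_ky_k\le a_k-1.$$
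These inequalities are valid for $Q(H)$. Propagating the bounds on $y$ through them gives $\alpha\le w\le\beta-1$. Propagating back and rounding gives $H_{\alpha+1}\le y\le H_\beta$. ∎

We do not know whether ordinary propagation can attain the size in Theorem 2, or whether the ratio can tend to one with exactly $\lceil\log d\rceil$ integer variables.

## Appendix A. Proof of Lemma 4

The word $W_{q+4}$ is obtained from $W_q$ by exchanging $\mathtt a$ and $\mathtt c$, with indices taken modulo 8. It therefore suffices to treat $q=1,2,3,4$.

Every word is a palindrome. Hence $A^-$ lists the partial sums of $\phi$ along $W_{q-1},W_{q-2},\dots$, and $A^+$ lists those of $-\phi$ along $W_q,W_{q+1},\dots$. Both are zero at $s=0$, and both repeat their previous value when $s$ is a positive multiple of 8.

The table lists all other values for $s<n_q$. Each digit is one value, and each group of seven digits corresponds to one word.

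| $q$ | $(\phi(\mathtt a),\phi(\mathtt b),\phi(\mathtt c))$ | Sum | Values |
|---|---|---|---|
| 1 | $(1,-1,0)$ | $A^-$ and $A^+$ | `1011212` |
| 2 | $(-1,2,0)$ | $A^-$ | `2133546 5766576` |
| 2 | $(-1,2,0)$ | $A^+$ | `1120112 3122312` |
| 3 | $(0,-1,1)$ | $A^-$ and $A^+$ | `0110011` |
| 4 | $(1,0,-1)$ | $A^-$ | `1121223 4344545 5665566 7787889 8878776 5655454` |
| 4 | $(1,0,-1)$ | $A^+$ | `1121223 3443344 5455656 7787889 8878776 6556655` |

All entries are nonnegative, and zeros occur only for $s\le5$. ∎
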